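# Recommendation from two samples: a short analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recommendation system that sees two purchases per user, and knows how the items divide into $k$ clusters, can guarantee a $2/(\sqrt k+1)$ fraction of the optimal utility and no more. This is the main theorem of Kumar, Raghavan, Rajagopalan and Tomkins.

We prove it by expanding one square and applying Bayes' rule once. The proof holds for every number of users. We also give a short proof of their companion result, that the same ratio is attainable in the limit when the clusters are unknown.

## 1 Introduction

Collaborative filtering uses the purchases of many users to learn which items belong together. Even when it succeeds perfectly, the taste of each individual must still be guessed from a short history. Kumar, Raghavan, Rajagopalan and Tomkins [5] determined the exact cost of this guess for histories of length two. With $k$ clusters of items, the best worst-case ratio to an omniscient recommender is $2/(\sqrt k+1)$.

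Their proof solves an optimization problem over populations of users, and then compares algorithms on symmetrized populations. This note shows that neither task is necessary. It contains:

1. A self-contained proof of the theorem [5, Theorem 1], with no auxiliary lemmas, calculus or limits (Section 3.1).
2. As a supplement, a short proof of the result for unknown clusters [5, Theorem 15] (Section 4).

## 2 The model

We use the model of [5], with two samples per user.

**Users and items.** There are $m$ users and $n$ items. A map $C:[n]\to[k]$ partitions the items into $k$ nonempty clusters. User $e$ has a hidden probability vector $p(e)=(p_1(e),\dots,p_k(e))$. To make a purchase, she draws a cluster from $p(e)$ and then a uniform item of that cluster. Her *sample* consists of two purchases. All purchases are independent.

**Utility.** An algorithm, possibly randomized, sees all the samples and recommends one item to each user. An item of cluster $c$ is worth $p_c(e)$ to user $e$, so a recommendation is treated as a *vote* for a cluster. We write $\Pi(\mathrm{ALG},p)$ for the expected total utility.

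**Benchmarks.** The strong benchmark OPT knows $C$ and $p$, and earns $\Pi(\mathrm{OPT},p)=\sum_e\max_c p_c(e)$. The weak benchmark is the best algorithm that knows $C$. Put
$$\rho(\mathrm{ALG},p)=\Pi(\mathrm{ALG},p)/\Pi(\mathrm{OPT},p).$$

**Notation.** Throughout, $r=\sqrt k$ and $\gamma=2/(r+1)$. The norm $\|\cdot\|$ is Euclidean, and $[c=\ell]$ is $1$ if $c=\ell$ and $0$ otherwise.

### 2.1 Related research

The closest work is the original proof in [5], which is the only earlier proof of the theorem that we know. It sums the utility over the types of samples, and reduces to users whose non-favorite clusters are equally likely. It then writes the performance ratio as a quotient of integrals, reduces to a point mass, and minimizes by calculus. For optimality it replaces each user by $k!$ permuted copies, and uses a permutation lemma together with an inequality between cubic sums, again by calculus. We take from [5] the algorithm, the formula $\sum_e\|p(e)\|^2$ for its utility, and the extremal preference vectors. We assume none of its results.

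A second line of work concerns norm inequalities. The guarantee amounts to the known bound $\|x\|_1\|x\|_\infty\le\frac{1+\sqrt k}{2}\|x\|^2$ on $\mathbb R^k$. This is a special case of Buzano's inequality [2], and we recall it as an exercise in [3]. Lara Benitez [6] recently proved it by determinants. We prove it by an identity whose remainder term also supplies the hard instance.

A third source is decision theory. Bounding a worst case by an average over a least favorable prior is classical, and is familiar in computer science through Yao [7]. Results on the optimality of natural selection rules under symmetry go back to Bahadur and Goodman [1].

Finally, Kleinberg and Sandler [4] give convergent algorithms for a more general model. Comparing items through co-purchase counts, as we do in Section 4, is an idea found in [4, 5].

### 2.2 Main results

Theorem 1 states that the optimal worst-case ratio is exactly $\gamma$. It is stated in [5] for $m\to\infty$. We prove it for every $m$, and against algorithms whose vote for one user may depend on the samples of all the others. Theorem 3 states that $\gamma$ is attained in the limit without knowledge of $C$.

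## 3 Using knowledge of the clusters

In this section every algorithm may use $C$.

### 3.1 The optimal ratio for $k$ clusters

The algorithm VRC of [5] is the following:

> For each user, pick one of her two purchases uniformly at random and vote for its cluster.

**Theorem 1** *For all $k,m\ge1$ and every algorithm* ALG,
$$\inf_p\rho(\mathrm{ALG},p)\;\le\;\inf_p\rho(\mathrm{VRC},p)\;=\;\frac{2}{\sqrt k+1}.$$

**Proof:** For each cluster $\ell$, define a vector $q^\ell$ by
$$q^\ell_c=\frac{1+r\,[c=\ell]}{r(r+1)},\qquad c=1,\dots,k. \tag{1}$$
Since $k=r^2$, this is a probability vector. Its largest entry is $q^\ell_\ell=1/r$. Every probability vector $x$ has $\langle x,q^\ell\rangle=\frac{1+rx_\ell}{r(r+1)}$, and in particular $\|q^\ell\|^2=\frac{2}{r(r+1)}$. When we expand $\|x-q^\ell\|^2$, the constant terms therefore cancel, leaving
$$\|x\|^2=\gamma\,x_\ell+\|x-q^\ell\|^2. \tag{2}$$

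*VRC achieves $\gamma$.* The cluster of each purchase of user $e$ has distribution $p(e)$, and hence so does the vote of VRC. Its expected utility on $e$ is thus $\|p(e)\|^2$. Apply (2) with $x=p(e)$ and with $\ell$ a favorite cluster of $e$, and sum over users. This gives $\rho(\mathrm{VRC},p)\ge\gamma$, with equality whenever each $p(e)$ is one of $q^1,\dots,q^k$.

*No algorithm guarantees more.* Give each user an independent uniform *type* $\ell\in[k]$ and the preference vector $q^\ell$. On every such instance OPT earns $m/r$ and, by the equality case above, VRC earns $\gamma m/r$.

Condition on all the samples, and consider a user whose purchases lie in clusters $a$ and $b$, possibly equal. The other users and the algorithm's coins are independent of her, and the choice of an item within a cluster does not depend on her type. By Bayes' rule, her type is $\ell$ with probability
$$\pi_\ell\;\propto\;q^\ell_a\,q^\ell_b\;\propto\;(1+r[a=\ell])\,(1+r[b=\ell]).$$
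Thus $\pi_a=\pi_b=\max_\ell\pi_\ell$. By (1), a vote for $c$ has conditional expected utility $\frac{1+r\pi_c}{r(r+1)}$. So $a$ and $b$ are both best possible votes, and VRC always casts one of them.

It follows that the average of $\Pi(\mathrm{ALG},p)$ over our random instance is at most that of VRC, namely $\gamma m/r$. Some instance therefore has $\rho(\mathrm{ALG},p)\le\gamma$. ■

### 3.2 Rules tuned to the population

The examples in [5] also allow the weak benchmark to choose its rule to suit the instance. This does not change the limiting ratio. Call an algorithm an *edge rule* if it applies one fixed, possibly randomized, map from samples to votes to each user separately.

**Observation 2** *For each $m$ there is a single instance on which every edge rule has ratio at most $\gamma+kr/m$, and at most $\gamma$ if $k$ divides $m$.*

**Proof:** If $k$ divides $m$, take $m/k$ users of each type. The expected utility of an edge rule on a user depends only on her type. Its total therefore equals its average over the random instance above, which is at most $\gamma m/r$. For general $m$, give arbitrary types to the fewer than $k$ remaining users. Each adds utility at most $1$, and OPT still earns $m/r$. ■

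## 4 Algorithms for unknown clusters

Now suppose that $C$ is hidden. We fix $n$ and $k$ and, as in the proof of [5, Theorem 15], let every cluster have $n/k\ge2$ items. Let $m_{ij}$ count the users whose sample is the unordered pair $\{i,j\}$, so that $m_{ii}$ counts those who bought $i$ twice. Let $m_{\max}=\max_{i,j}m_{ij}$.

The algorithm CLUSTER of [5] is the following:

> While unassigned items remain, draw a random integer $d\in[m^{0.51},2m^{0.51}]$, join two unassigned items $i,j$ when $m_{ij}\ge m_{\max}-d$, and remove a maximal clique as an estimated cluster. Then run VRC on the estimated clusters.

An estimated cluster may be a single item, and a vote for it then returns an item that the user has already bought. For $n/k\ge3$, the following rule, which we call NEAREST, avoids this and needs no clustering step:

> For each user, pick one of her two purchases $i$ uniformly at random. Recommend an item $j$ outside her sample that maximizes $m_{ij}-m_{jj}$.

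**Theorem 3** *Let* A *be* CLUSTER *or (if $n/k\ge3$)* NEAREST. *Then $\inf_p\rho(\mathrm A,p)\to\gamma$ as $m\to\infty$. Hence the worst-case ratio of* A, *divided by that of the weak benchmark, tends to $1$.*

**Proof:** Both algorithms pick a random purchase $i$ and replace it by an item $j$. Voting for $C(i)$ instead would be exactly VRC on the true clusters, so we bound the cost of the replacement.

Define $x_i\in\mathbb R^m$ by letting $x_i(e)$ be the probability that a given purchase of $e$ is item $i$. The vector $x_i$ depends only on $C(i)$, and item $i$ is worth $(n/k)\,x_i(e)$ to user $e$. The expected counts $\mu_{ij}=\mathbb E\,m_{ij}$ are
$$\mu_{ii}=\|x_i\|^2,\qquad \mu_{ij}=2\langle x_i,x_j\rangle\quad(i\ne j).$$
Let $W=\max_{i,j}|m_{ij}-\mu_{ij}|$. Each count is a sum of independent indicators, so its variance is at most its mean. Hence $\mathbb E\,W^2\le\sum_{i\le j}\mu_{ij}=m$, and $\mathbb E\,W\le\sqrt m$.

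We claim that every replacement satisfies
$$\|x_i-x_j\|^2\le Z:=4W+2m^{0.51}. \tag{3}$$
We may assume $j\neq i$. For CLUSTER, choose items $i'\ne i$ and $j'\ne j$ in the true clusters of $i$ and $j$ respectively. Since $i$ and $j$ lie in a common clique,
$$\|x_i-x_j\|^2=\tfrac12(\mu_{ii'}+\mu_{jj'})-\mu_{ij}\le m_{\max}-m_{ij}+2W\le Z.$$
For NEAREST, the score of any candidate $h$ is within $2W$ of
$$\mu_{ih}-\mu_{hh}=\|x_i\|^2-\|x_i-x_h\|^2.$$
Some candidate $h$ lies in the true cluster of $i$ and so has $x_h=x_i$. The winner $j$ therefore has $\|x_i-x_j\|^2\le4W$. This proves (3).

Group the users by the pair $(C(i),C(j))$. By (3) and Cauchy–Schwarz, each of the at most $k^2$ groups loses at most
$$\frac nk\,\|x_i-x_j\|_1\le\frac nk\sqrt{mZ}.$$
This holds for every outcome of the samples and coins. Taking expectations,
$$\Pi(\mathrm{VRC},p)-\Pi(\mathrm A,p)\le nk\sqrt{m\,\mathbb E Z}=O(m^{0.755}),$$
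uniformly in $p$. Since $\Pi(\mathrm{OPT},p)\ge m/k$, Theorem 1 gives
$$\gamma-o(1)\le\inf_p\rho(\mathrm A,p)\le\gamma.$$
The worst-case ratio of the weak benchmark is $\gamma$ by Theorem 1. If the benchmark is instead the best edge rule for each instance, its worst-case ratio tends to $\gamma$ by Theorem 1 and Observation 2. ■

## 5 Conclusions

The ratio $2/(\sqrt k+1)$ rests on two facts about the vectors $q^\ell$. (i) The amount by which VRC exceeds its guarantee on a user is exactly her squared distance from the nearest $q^\ell$. (ii) For a user drawn uniformly from these vectors, a purchased cluster is a most likely favorite, so no vote improves on that of VRC.
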